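# PATCH-EP: THE LIMIT OF NORM-BOUNDED UNFOLDED NETWORKS FOR FACTOR-OF-IID IMAGES UNDER ROTATION-INVARIANT SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Experiments compare a few solvers with and without history. We compare the best solver of each kind, for spatially dependent signals. The signal is any stationary factor of i.i.d. noise on $\mathbb Z^d$ with finite moments. Sensing is right-rotation invariant with bounded norm, and the dimension tends to infinity at fixed depth. Competing networks may use all earlier layers, local Lipschitz refiners, and dense weights of bounded norm chosen after seeing the sensing matrix. Their width is linear, or unrestricted if the refiners are smooth. A current-only network of the same depth, with a possibly larger budget for norms and receptive fields, matches all of them to any accuracy. For noiseless, well-conditioned sensing we determine the common optimal error at every depth. It follows a scalar recursion driven by the power spectrum of the optimal denoising error. If $e(\gamma)$ is the denoising error at precision $\gamma$, arbitrarily accurate recovery is possible above the sampling ratio $\sup_\gamma\gamma e(\gamma)$ and impossible for these networks below it.

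## 1 INTRODUCTION

DASH-LISTA adds filtered past increments to Hybrid-ISTA (Anonymous, 2027; Zheng et al., 2023). Its authors distinguish a checkpoint's dependence on history from a benefit that survives retraining. Their evidence splits by domain. History improves synthetic recovery by several decibels, while retrained image solvers with and without it finish almost level.

A theory of this comparison faces two obstacles. First, retraining can produce any weight matrix, correlated with the sensing matrix in any way. The usual state evolution does not describe such a network. Second, images have dependent pixels, which both convolutional refiners and learned matrices can exploit. Vector approximate message passing (VAMP), the natural benchmark for independent coordinates, is then no longer the right benchmark.

We treat both obstacles for right-rotation-invariant sensing and networks with bounded norms and receptive fields. The signal may be any factor of i.i.d. noise with finite moments. We assume no mixing rate, density or sparsity.

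Contributions. **No asymptotic architecture benefit.** At each fixed depth, a current-only network with learned backprojections and sufficiently expressive patch refiners matches every network that uses history (Theorem 2). **An exact depth–error curve.** For noiseless, well-conditioned sensing, the optimum depends only on the sampling ratio and the error spectrum of Gaussian denoising (Theorem 3). This gives the sampling threshold and the error floor below it (Corollary 4). **An identity for individual checkpoints.** For regular independent patches and noisy measurements, the excess risk of a smooth network equals its squared distance from one explicit current-only solver, up to a quantified remainder (Theorem 1).

## 2 RELATED WORK

**Unfolding and memory.** LISTA learns the matrices of a thresholding iteration (Gregor & LeCun, 2010). Borgerding et al. (2017) observed that training recovers the VAMP parameters for i.i.d. signals. Karan et al. (2024) proved that unrolled denoisers learn Bayes AMP for product priors, and studied non-product priors experimentally. Within Bayes-optimal long-memory message passing, the latest message is a sufficient statistic (Takeuchi, 2022). That result concerns algorithms with a prescribed error structure.

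**Lower bounds.** Bayes AMP is optimal among first-order methods on i.i.d. models (Celentano et al., 2020; Montanari & Wu, 2022). These are the closest earlier results. Their algorithms access the matrix only through products with it and its transpose. Related bounds cover iterative methods for spiked matrices (Dudeja et al., 2024), polynomial estimators in rank-one estimation (Montanari & Wein, 2022; Fu et al., 2026), and convex penalties under rotation-invariant designs (Tan et al., 2026). Our bound allows arbitrary bounded learned matrices and dependent signals.

**Denoising-based reconstruction.** OAMP and VAMP alternate linear estimation with divergence-free denoising (Ma & Ping, 2017; Rangan et al., 2019). State evolution extends to nonseparable denoisers (Berthier et al., 2020; Fletcher et al., 2018), and denoising risk predicts the phase transitions of such algorithms (Donoho et al., 2013). Patch-EP is expectation-consistent inference (Opper & Winther, 2005) with deterministic patch covariances. The algorithmic principle is therefore known. Our contribution is its optimality and the resulting limit.

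**Proof tools.** We use small Hessians as in second-order Poincaré inequalities (Chatterjee, 2009), and Gaussian integration by parts as in Nourdin & Peccati (2012). The delocalization condition is close in spirit to that of Dudeja et al. (2022). Approximation by independent blocks comes from Ornstein's theory (Ornstein, 1974).

## 3 NETWORKS WITH AND WITHOUT HISTORY

### 3.1 Signals and measurements

We observe $y=Ax+\sigma w$, where $w$ is standard Gaussian and $A=A_0O$. The matrix $O$ is Haar orthogonal, and $x,w,O$ are independent. The deterministic matrix $A_0\in\mathbb R^{M\times N}$ satisfies, for a fixed $a$,
$$M\le aN,\qquad \|A_0\|\le a,\qquad \|A_0\|_F^2\ge N/a.$$
Gaussian matrices have this form conditionally on their singular values.

A field $(X_i)_{i\in\mathbb Z^d}$ is a *factor of i.i.d.* if $X_i=\Theta((\xi_{i+j})_j)$ for i.i.d. variables $\xi_j$ and a measurable $\Theta$. We assume that $X_0$ is nonconstant and has all moments. Examples include outputs of Lipschitz convolutional generators driven by Gaussian noise, irreducible aperiodic finite Markov chains, and Gaussian fields with a spectral density.

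In the *field model*, $x$ is the restriction of $X$ to a cube of $N$ sites. The sides of cubes and patches are powers of two.

### 3.2 Two architecture classes

A *network of depth $K$ and budget $L\ge2$* computes
$$h_0=y,\qquad u_k=B_k(h_0,\dots,h_{k-1})+c_k,\qquad h_k=(\phi_{k,l}(u_{k,l}))_l, \tag{1}$$
where the groups $u_{k,l}$ partition $u_k$. We impose the following conditions.

- Each $\phi_{k,l}$ is $L$-Lipschitz and has at most $L$ inputs and $L$ outputs.
- The weights satisfy $\|B_k\|\le L$.
- The output $h=h_K\in\mathbb R^N$ has norm at most $L\sqrt N$ at $y=0$.
- Either each layer has at most $LN$ groups, or the network is *smooth*: every $\phi_{k,l}$ is $C^2$ with second derivative bounded by $L$. Smooth networks may have any width.

All parameters may depend on $A$ and on the signal law. The risk is $\mathcal R(h)=N^{-1}\mathbb E[\|h-x\|^2\mid A]$.

The matrix $B_k$ can copy coordinates into overlapping receptive fields. A whole convolutional refiner, together with thresholds and coordinatewise feedback, therefore counts as one layer. A CP-style DASH-LISTA stage with bounded parameters uses two layers, at either injection location and with any number of taps.

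A network is *current-only* if, for constant vectors $v_0,\beta$,
$$r_k=v_{k-1}+W_{k-1}(y+\beta-Av_{k-1}),\qquad v_k=f_k(r_k), \tag{2}$$
where $f_k$ applies one map to each patch of a fixed partition.

Let $R^{\rm all}_{K,L}(N)$ and $R^{\rm cur}_{K,L}(N)$ be the infima of $\mathbb E_A\mathcal R$ over the two classes in the field model. In both, the network is chosen after seeing $A$.

### 3.3 The Patch-EP reference

In the *regular patch model*, $\sigma>0$ and the patches $x_p\in\mathbb R^b$ are independent copies of
$$P=\varphi(g)+\rho g'.$$
Here $g,g'$ are independent standard Gaussians, $\rho>0$, and $\varphi$ is $C^2$ with bounded values and bounded first two derivatives.

For a standard Gaussian $Z$, define
$$\eta_t(r)=\mathbb E[P\mid P+t^{-1/2}Z=r],\qquad \mathcal E(t)=\mathbb E\,\mathrm{Cov}(P\mid \sqrt tP+Z),\qquad \Lambda(t)=\mathcal E(t)^{-1}-tI.$$
Matrices of size $b$ act on $\mathbb R^N$ patch by patch. Put $Y=A^\top A/\sigma^2$ and $t_0=0$, and define
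$$\Lambda_k=\Lambda(t_k),\qquad C_k=(\Lambda_k+Y)^{-1},\qquad t_{k+1}=\frac{\mathbb E_A\operatorname{tr}(YC_k)}{\mathbb E_A\operatorname{tr}C_k}. \tag{3}$$
Patch-EP is Eq. (2) with $v_0=\mathbb Ex$, $\beta=0$ and
$$W_k=\frac{(\Lambda_k+t_{k+1}I)C_kA^\top}{t_{k+1}\sigma^2},\qquad f_k(r)=\Lambda_k^{-1}\big(\mathcal E(t_k)^{-1}\eta_{t_k}(r)-t_kr\big). \tag{4}$$
Its last layer returns $\widehat x_K=\eta_{t_K}(r_K)$ in place of $v_K$. Write $E_K=b^{-1}\operatorname{tr}\mathcal E(t_K)$.

## 4 HOW HISTORY CHANGES THE OPTIMAL RECOVERY ERROR

### 4.1 A finite-size identity

**Theorem 1 (Excess risk is squared distance).** *In the regular patch model, there is a constant $C=C(a,b,\rho,\sigma,\varphi)$ with the following property. For each $K$ and $N$ there is $\mu(A)\ge0$ with $\mathbb E_A\mu\le CKN^{-1/4}$ such that, for every $A$,*
$$|\mathcal R(\widehat x_K)-E_K|\le C^{K^3}\mu(A).$$
*Moreover, every smooth network of depth $K$ and budget $L$ satisfies*
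$$\Big|\mathcal R(h)-E_K-\tfrac1N\mathbb E\big[\|h-\widehat x_K\|^2\mid A\big]\Big|\le (CL)^{CK^3}\mu(A). \tag{5}$$

The remainder does not depend on width. It vanishes in expectation when $K^3\log(CL)\le c\log N$ for a small constant $c$. Depth may therefore grow slowly, or weights may grow as a small power of $N$. Up to this remainder, the cost of replacing one smooth checkpoint by another is the change in squared distance from $\widehat x_K$.

The proof does not describe the competing network's trajectory. For each pixel, it constructs a direction in the underlying randomness that moves the pixel at unit speed but barely moves any neuron through depth $K$. Integration by parts along these directions makes the error of Patch-EP nearly orthogonal to every competing output. Appendices A and B give the details.

### 4.2 Architecture benefit for dependent signals

**Theorem 2 (Current-only networks suffice).** *In the field model, let $\sigma\ge0$. For every $K$, $L$ and $\epsilon>0$ there is a budget $L'$, independent of $N$, such that*
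$$\limsup_{N\to\infty}\big(R^{\rm cur}_{K,L'}(N)-R^{\rm all}_{K,L}(N)\big)\le\epsilon.$$

The two networks have the same depth. History may save norm or receptive field, but it cannot save a layer. The proof is in Appendix C.

### 4.3 The optimal error at every depth

Observe the whole field in white Gaussian noise of precision $\gamma$. Let $S_\gamma$ be the spectral density of the error field
$$X-\mathbb E[X\mid\sqrt\gamma X+Z].$$
This density exists because the error is an $L^2$ limit of finitely dependent fields. Integrals below use normalized measure on the frequency torus, so $e(\gamma)=\int S_\gamma$ is the denoising error per pixel. Comparison with the Wiener filter gives $S_\gamma\le S_0/(1+\gamma S_0)$.

For a sampling ratio $\delta$, define
$$\Gamma(s,\gamma)=\int\frac{sS_\gamma}{1+(s-\gamma)S_\gamma},\qquad \gamma_0=0,\qquad \gamma_{k+1}=\sup\{s>0:\Gamma(s,\gamma_k)<\delta\}. \tag{6}$$
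An infinite value remains infinite, and $e(\infty)=0$.

**Theorem 3 (Exact depth–error curve).** *In the field model, suppose that $\sigma=0$, $M/N\to\delta\in(0,1)$ and $AA^\top\succeq a^{-2}I$. For either class and every $K\ge1$,*
$$\lim_{L\to\infty}\liminf_{N\to\infty}R_{K,L}(N)=\lim_{L\to\infty}\limsup_{N\to\infty}R_{K,L}(N)=e(\gamma_K).$$

The recursion of plug-in VAMP with the Bayes denoiser replaces $S_\gamma$ by its mean (Fletcher et al., 2018). For $s>\gamma$, the integrand in Eq. (6) is strictly concave in $S_\gamma$. Our update is therefore strictly larger whenever $\gamma e(\gamma)<\delta$ and the error spectrum is not flat.

**Corollary 4 (Sampling threshold and error floor).** *Under the assumptions of Theorem 3, let $\gamma_\star=\inf\{\gamma:\gamma e(\gamma)\ge\delta\}$, with $\inf\emptyset=\infty$. Then*
$$\lim_{K\to\infty}e(\gamma_K)=\delta/\gamma_\star.$$
*If $\delta>\sup_\gamma\gamma e(\gamma)$, current-only networks reach any accuracy with depth and budget independent of $N$. If $\delta<\sup_\gamma\gamma e(\gamma)$, every fixed depth and budget leaves asymptotic risk at least $\delta/\gamma_\star>0$, with or without history.*

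Appendix D proves both statements.

## 5 DISCUSSION AND CONCLUSION

For factor-of-i.i.d. images under rotation-invariant sensing, history does not improve the asymptotic optimum of norm-bounded networks at any fixed depth. In the noiseless, well-conditioned case, Gaussian denoising determines that optimum. Within this model, a measured benefit of history must come from restricted parameters, finite size or imperfect training.

The order of limits matters. At fixed $N$, a large enough budget lets one group read all of $y$ and approximate the posterior mean. The theorems concern what networks can represent, and do not show that training finds Patch-EP. They also do not cover the patchwise sensing used in the DASH-LISTA image experiments.

## AI USE STATEMENT

An AI system produced this manuscript and its proofs. They have not been independently reviewed.

## A PATCH CHANNELS, RESOLVENTS AND SLOWLY VARYING DIRECTIONS

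Appendices A and B use the regular patch model. Constants $C$ may change between lines but do not depend on $N,K,L$ or width.

### A.1 The patch channel

**Lemma 5 (Denoiser and Stein kernel).** *The following hold uniformly for $t$ in a bounded interval.*

*(i) $\mathcal E(0)^{-1}\preceq\Lambda(t)\preceq\rho^{-2}I$, and $\Lambda(t)$ is nondecreasing.*

*(ii) The first three derivatives of $\eta_t$ are bounded, and $\mathbb E\nabla\eta_t=t\mathcal E(t)$. Moreover, $\|\nabla\eta_t\|\le C'(1+\|\varphi\|_\infty^2)$ with $C'$ independent of $\varphi$.*

*(iii) Let $\pi$ be the density of $P$. There is a symmetric matrix function $\psi(x,r)$, bounded together with its first two derivatives, such that $\mathbb E\psi(P,P+t^{-1/2}Z)=\mathcal E(t)$ and*
$$(x-\eta_t(r))_i=-\sum_j\Big(\partial_{x_j}\psi_{ij}+\psi_{ij}\big(\partial_j\log\pi(x)+t(r-x)_j\big)\Big). \tag{7}$$

*Proof.* Linear estimation gives $\mathcal E(t)\preceq(\mathcal E(0)^{-1}+tI)^{-1}$. Revealing $U=\varphi(g)$ gives $\mathcal E(t)\succeq\kappa I$, where $\kappa=(\rho^{-2}+t)^{-1}$. We also have the identity $\mathcal E'=-\mathbb E[\mathrm{Cov}(P\mid r)^2]$ (Payaró & Palomar, 2009). It gives $\mathcal E'\preceq-\mathcal E^2$, hence $\Lambda'\succeq0$. This proves (i).

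The posterior density is a mixture $q=\mathbb E_r n_m$. Here $n_m$ is the density of $N(m,\kappa I)$ and $m=\kappa(U/\rho^2+tr)$. The expectation $\mathbb E_r$ tilts the law of $U$ by
$$\exp(\alpha\langle r,U\rangle-\alpha\|U\|^2/2),\qquad\alpha=t/(1+\rho^2t).$$
Derivatives of $\mathbb E_rU$ are multiples of cumulants of a bounded vector. Together with $\nabla\eta_t=t\,\mathrm{Cov}(P\mid r)$, this proves (ii).

For an independent copy $m'$ of $m$, set
$$\psi=\kappa I+\frac1{2q}\,\mathbb E_r\Big[(m-m')(m-m')^\top\int_0^1n_{sm+(1-s)m'}\,ds\Big].$$
Then
$$-\operatorname{div}_x(q\psi)=\mathbb E_r[(x-m)n_m]+\tfrac12\mathbb E_r[(m-m')(n_m-n_{m'})]=(x-\eta_t)q.$$
This is Eq. (7). Integrating against $x^\top$ gives the stated mean.

Since $m-m'$ is bounded, $n_{sm+(1-s)m'}\le C(n_m+n_{m'})$, so $\psi$ is bounded. After a common factor is cancelled, its numerator and denominator are integrals of exponentials that are linear in $(x,r)$, with bounded coefficients. Each differentiation inserts a bounded factor. The same inequality therefore bounds the derivatives. □

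### A.2 Two seminorms

Let $G$ be a standard Gaussian vector, and let $D$ denote the Jacobian in $G$. For a random matrix $V(G)$ with $N$ columns $V_j$, define
$$|V|^2=\frac1N\sum_j\big(\mathbb E\|V_j\|_4^4\big)^{1/2},\qquad [V]^2=\frac1N\sum_j\big(\mathbb E\|DV_j\|_{S_4}^4\big)^{1/2}.$$
Here $S_4$ is the Schatten norm. Small $|V|$ means that the columns have no large entries. Small $[V]$ means that they vary slowly. We also write $\|V\|_*=\|V\|_F/\sqrt N$.

**Lemma 6 (Calculus).**

*(a) $|V|\le\|\mathbb EV\|_*+3[V]$.*

*(b) $[BV]\le\|B\|[V]$ for deterministic $B$.*

*(c) Let $\Delta$ be the Jacobian of a smooth groupwise map of budget $L$, or its transpose, evaluated at a $Q$-Lipschitz input $u(G)$, with $Q\ge1$. Then*
$$|\Delta V|+[\Delta V]\le3L^2Q(|V|+[V]).$$

*(d) If $F$ is random and patch-diagonal with $\|F\|\le Q$, then $\|\mathbb E[VF]-\mathbb EV\,\mathbb EF\|_*\le bQ[V]$.*

*(e) The diagonal patch blocks of a square $V$ satisfy $N^{-1}\sum_p\mathbb E\|V_{pp}\|_F^2\le\sqrt b\,|V|^2$.*

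*Proof.* For scalar $H$, we have $\mathbb E|H-\mathbb EH|^4\le3(\pi/2)^4\mathbb E\|DH\|^4$ (Pisier, 1986). Apply this to each entry of $V_j$. The inequalities $\sum_l(JJ^\top)_{ll}^2\le\|J\|_{S_4}^4$ and $\|\cdot\|_4\le\|\cdot\|_2$ then give (a). Part (b) is immediate.

For (c), bounded group sizes give $|\Delta V|\le L^{5/4}|V|$. The product rule gives $D(\Delta V_j)=\Delta DV_j+J_jDu$. The matrix $J_j$ is block-diagonal. Its $l$th block has rank at most $L$ and norm at most $L\|(V_j)_l\|_2$. Thus $\|J_j\|_{S_4}\le L^{3/2}\|V_j\|_4$, which proves (c).

For (d), put $s_j=(\mathbb E\|DV_j\|_{S_4}^4)^{1/4}$. The Gaussian Poincaré inequality gives $\mathrm{Var}\langle v,V_j\rangle\le s_j^2$ for every unit vector $v$. Hence column $i$ of $\mathbb E[(V-\mathbb EV)F]$ has norm at most $Q\sum_js_j$, where $j$ runs over the patch of $i$. Square and sum over $i$. Part (e) is Cauchy–Schwarz. □

### A.3 The only use of random sensing in Theorem 1

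Lemma 5(i) and the assumptions on $A_0$ give $C^{-1}I\preceq C_k\preceq CI$ and $C^{-1}\le t_{k+1}\le\|Y\|$, uniformly in $k$. For fixed $A$, define
$$\mu(A)=\sum_{k<K}\big|C_k-(\Lambda_k+t_{k+1}I)^{-1}\big|.$$

**Lemma 7 (Resolvent).** *We have $\mathbb E_A\mu\le CKN^{-1/4}$ and*
$$\tfrac1b\operatorname{tr}\big(t_{k+1}(\Lambda_k+t_{k+1}I)^{-1}\big)=\tfrac1N\mathbb E_A\operatorname{tr}(YC_k)+O(1/N). \tag{8}$$

*Proof.* We follow the invariance method of Pastur & Vasilchuk (2000). Write $R=C_k$. Rotation invariance gives $\mathbb E_A[R(JY-YJ)R]=0$ for every skew-symmetric $J$. Take $J$ with entries $1$ at $(i,j)$ and $-1$ at $(j,i)$, read entry $(i,l)$, and sum over $i$. This yields
$$\mathbb E_A\big[(\operatorname{tr}R)YR-\operatorname{tr}(YR)R\big]=\mathbb E_A[RYR-YR^2].$$
The right side has bounded operator norm.

The law of $Y$ is unchanged if $O$ is drawn from $SO(N)$. There, a function that is 1-Lipschitz in Frobenius norm has sub-Gaussian fluctuations of order $N^{-1/2}$ (Ledoux, 2001). Both traces are $C\sqrt N$-Lipschitz, so their variances are bounded. Since $\operatorname{tr}R\ge N/C$,
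$$\mathbb E_A[YR]=t_{k+1}\mathbb E_AR+O(1/N)$$
in operator norm. Combining this with $\Lambda_kR+YR=I$ gives $\mathbb E_AR=(\Lambda_k+t_{k+1}I)^{-1}+O(1/N)$, and hence Eq. (8).

Each entry of $R$ is $C$-Lipschitz, so its fourth central moment is $O(N^{-2})$. Jensen's inequality gives the bound on $\mathbb E_A\mu$. □

## B PROOF OF THEOREM 1

Fix $A$. All expectations now refer to $G=(g,g',w)$.

Run Patch-EP beside the competing network. Let $H_k$ collect $y$ and all the vectors $h_i$, $r_i$, $v_i$ and $\widehat x_i=\eta_{t_i}(r_i)$ with $1\le i\le k$. This is the state of a smooth network of budget $CL$. Its Lipschitz constants are bounded by $Q=(CL)^{CK}$. We enlarge $C$ in this definition as needed.

Put $d_k=x-v_k$ and $F_k=\nabla f_k(r_k)$, with $F_0=0$. Define
$$\varepsilon_k=\mu+\sum_{i\le k}\Big(\big\|\mathrm{Cov}(H_i,d_i)\Lambda_i-\mathbb E\partial_xH_i\big\|_*+\|\mathbb EF_i\|_*+\|\mathbb Ed_i\|/\sqrt N\Big).$$
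Since $\mathrm{Cov}(y,d_0)\Lambda_0=A$, we have $\varepsilon_0=\mu$. We prove that
$$\varepsilon_k\le Q^K\varepsilon_{k-1}. \tag{9}$$

Fix $k\le K$. Call a quantity *small* if it is at most $Q^K\varepsilon_{k-1}$. Write $\simeq$ for equality up to a matrix with small norm $\|\cdot\|_*$. Each chain of estimates below is linear in $\varepsilon_{k-1}$ and has $O(K)$ links. Abbreviate $t=t_k$, $r=r_k$ and $z=r-x$.

### B.1 The effective noise has slowly varying gradients

Equation (4) gives
$$r_{i+1}-x=T_id_i+\sigma W_iw,\qquad T_i=W_iA-I=t_{i+1}^{-1}\big(I-(\Lambda_i+t_{i+1}I)C_i\big)\Lambda_i. \tag{10}$$
Thus $T_i^\top$ is a matrix from the definition of $\mu$, multiplied on both sides by bounded patch-diagonal matrices. It follows that $|T_i^\top|\le C\mu$. Equation (10) also shows that $\|\mathbb Ez\|/\sqrt N$ is small.

For $0\le i\le j<k$, define
$$U_{i,j}=T_i^\top F_{i+1}^\top T_{i+1}^\top\cdots F_j^\top T_j^\top.$$
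These matrices have operator norm at most $Q$. For $i<j$, Lemma 6(b)–(d) gives
$$[U_{i,j}]\le Q\big(|U_{i+1,j}|+[U_{i+1,j}]\big),\qquad \|\mathbb EU_{i,j}\|_*\le Q\big([U_{i,j-1}]+\|\mathbb EF_j\|_*\big).$$
By Lemma 6(a) and induction on $j-i$, every $|U_{i,j}|+[U_{i,j}]$ is small.

Differentiating Eq. (10) gives
$$(\partial_xz)^\top=\sum_{i<k}\pm(I-F_i^\top)U_{i,k-1},\qquad (\partial_wz)^\top=\sigma W_{k-1}^\top+\sigma\sum_{i<k-1}\pm W_i^\top F_{i+1}^\top U_{i+1,k-1}.$$
By Lemma 6(b,c), $[(Dz)^\top]$ is small. Moreover, $(\partial_xz)^\top$ and the $g$ and $g'$ row blocks of $(Dz)^\top$ are small in $|\cdot|$.

Let $G'$ be an independent copy of $G$, and set
$$\Omega(G)=\int_0^1\mathbb E_{G'}(Dz)^\top\big(sG+\sqrt{1-s^2}\,G'\big)\,ds.$$
By convexity, $\|\Omega\|\le Q$, and $[\Omega]$, $|\Omega_g|$ and $|\Omega_{g'}|$ are small. The Gaussian covariance identity reads
$$\mathrm{Cov}(H,z)=\mathbb E[DH\,\Omega]. \tag{11}$$

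### B.2 Directions that no layer detects

For a function $H$ of $(x,w)$, define
$$\mathcal DH=\partial_xH-t\,DH\,\Omega.$$
Each column is a directional derivative, so $\mathcal D$ obeys the chain and product rules. We have
$$\mathcal Dx=I-t(\nabla\varphi\,\Omega_g+\rho\Omega_{g'}),\qquad\mathcal Dw=-t\Omega_w.$$
Consequently $|\mathcal Dx-I|$, $[\mathcal Dx]$ and $[\mathcal Dy]$ are small.

Put $J=\mathbb E\partial_xH_{k-1}$. The state depends on $(x,w)$ only through $y$, so
$$J=(\mathbb E\partial_yH_{k-1})A,\qquad\mathrm{Cov}(H_{k-1},w)=\sigma\,\mathbb E\partial_yH_{k-1}.$$
Equations (4) and (10), with the definition of $\varepsilon_{k-1}$, now give
$$t\,\mathrm{Cov}(H_{k-1},z)\simeq J\big(I-C_{k-1}(\Lambda_{k-1}+tI)\big)+JC_{k-1}(\Lambda_{k-1}+tI)=J.$$
By Eq. (11), $\mathbb E\mathcal DH_{k-1}\simeq0$.

We now proceed through the layers $i\le k$ of the combined network. Suppose that $[\mathcal DH_{i-1}]$ is small. The next preactivation $u_i$ is an affine function of $H_{i-1}$ with bounded linear part. Hence $[\mathcal Du_i]$ and $\|\mathbb E\mathcal Du_i\|_*$ are small, and Lemma 6(a) makes $|\mathcal Du_i|$ small. Lemma 6(c) passes both bounds through the nonlinearity. This closes the induction and proves that
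$$[\mathcal DH_k],\quad|\mathcal Dh_k|,\quad|\mathcal Dr|,\quad|\mathcal D\widehat x_k|\quad\text{are small.} \tag{12}$$
The only property of the learned matrices used here is their norm bound.

### B.3 Each patch sees a Gaussian channel

By the definition of $\mathcal D$,
$$t\,Dx\,\Omega=I-\mathcal Dx,\qquad t\,Dz\,\Omega=\partial_xz-\mathcal Dr+\mathcal Dx.$$
Lemma 6(e) shows that their diagonal patch blocks differ from $0$ and $I$, respectively, by a small amount in root mean square.

Let $\chi(x_p,z_p)$ have bounded first and second derivatives. Interpolate by
$$\zeta_s=\sqrt s\,(z_p-\mathbb Ez_p)+\sqrt{(1-s)/t}\,Z,$$
with an independent standard Gaussian $Z$. Equation (11) gives
$$\frac d{ds}\mathbb E\chi(x_p,\zeta_s)=\frac{\mathbb E\langle\nabla_x\nabla_z\chi,(Dx\,\Omega)_{pp}\rangle}{2\sqrt s}+\frac12\mathbb E\big\langle\nabla_z^2\chi,(Dz\,\Omega)_{pp}-I/t\big\rangle.$$
Integrate over $s$ and restore the small mean $\mathbb Ez_p$. The root mean square over $p$ of
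$$\mathbb E\chi(x_p,z_p)-\mathbb E\chi(P,t^{-1/2}Z)$$
is then small.

Apply this to the entries of $\nabla f_k(x+z)$, $x-f_k(x+z)$ and $x-\eta_t(x+z)$. By Eq. (4) and Lemma 5(ii), all three have mean zero in the Gaussian channel. Apply it also to $\psi(x,x+z)$. Let $\Psi$ be patch-diagonal with blocks $\psi(x_p,r_p)$. We obtain
$$\mathbb EF_k\simeq0,\qquad\mathbb Ed_k\simeq0,\qquad\mathbb E(x-\widehat x_k)\simeq0,\qquad\mathbb E\Psi\simeq\mathcal E(t). \tag{13}$$

### B.4 Integration by parts and orthogonality

For scalar $H$ and a coordinate $j$ in patch $p$, integration by parts and Eq. (11) give
$$\mathbb E(\mathcal DH)_j=-\mathbb E\big[H\big(\partial_j\log\pi(x_p)+t(z_j-\mathbb Ez_j)\big)\big].$$
Apply this to $H\Psi_{ij}$, and sum over $j$ in the patch $p$ containing $i$. By Eq. (7),
$$\mathbb E(\mathcal DH\,\Psi)_i=\mathbb E\big[H\big((x-\widehat x_k)_i+\nu_i\big)\big].$$
The remainder $\nu_i$ does not depend on $H$, and
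$$|\nu_i|\le C\big(\|(\mathcal Dx-I)_{pp}\|_F+\|(\mathcal Dr)_{pp}\|_F+\|\mathbb Ez_p\|\big).$$
Its root mean square is small by Lemma 6(e).

Now let $H$ be a $Q$-Lipschitz vector with small $[\mathcal DH]$. The Poincaré inequality gives $\|\mathrm{Cov}(H,\nu_i)\|\le Q(\mathbb E\nu_i^2)^{1/2}$. Apply the preceding identity to $H-\mathbb EH$, then use Lemma 6(d) and Eq. (13):
$$\mathrm{Cov}(H,x-\widehat x_k)\simeq\mathbb E[\mathcal DH\,\Psi]\simeq(\mathbb E\mathcal DH)\,\mathcal E(t). \tag{14}$$

Equation (4) implies $\Lambda_kd_k=\mathcal E(t)^{-1}(x-\widehat x_k)+tz$. Taking $H=H_k$ therefore gives
$$\mathrm{Cov}(H_k,d_k)\Lambda_k\simeq\mathbb E\mathcal DH_k+t\,\mathrm{Cov}(H_k,z)=\mathbb E\partial_xH_k.$$
Together with Eq. (13), this proves Eq. (9). At $k=K$, every small quantity is thus at most $(CL)^{CK^3}\mu$.

Finally, take normalized traces in Eq. (14) for $H=h$, $\widehat x_K$ and $x$. Each has $\|\mathbb EH\|\le Q\sqrt N$, so Eq. (13) controls the contribution of the means. By Eq. (12), the bound on $|\mathcal Dx-I|$ and Lemma 6(e), the three numbers
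$$\tfrac1N\mathbb E\langle h,x-\widehat x_K\rangle,\qquad\tfrac1N\mathbb E\langle\widehat x_K,x-\widehat x_K\rangle,\qquad\tfrac1N\mathbb E\langle x,x-\widehat x_K\rangle-E_K$$
are small in absolute value. Expanding $\|h-x\|^2$ about $\widehat x_K$ proves Eq. (5). The last two estimates, with the zero network as competitor, give the bound on $\mathcal R(\widehat x_K)$. □

## C PROOF OF THEOREM 2

Let $\pi_\ell$ be the law of the field on a patch of side $\ell$, so that $b=\ell^d$. Write this law as a measurable image of a Gaussian, truncate at radius $B\ge1$, and mollify. Since all moments are finite, we can choose an admissible $\varphi_B$ with $\|\varphi_B\|_\infty\le B$ and
$$W_2\big(\mathrm{Law}(\varphi_B(g)),\pi_\ell\big)=O(B^{-m})\quad\text{for every }m. \tag{15}$$
For $\rho\le1$, consider the regular patch model with patch $\varphi_B(g)+\rho g'$ and noise variance $\sigma^2+\rho^4$. Let $E_K$ be its value from Section 3.3. We compare both classes with $E_K$.

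### C.1 Lower bound

Keep the variables $\xi_j$ inside a patch and resample those outside, independently for each patch. Evaluating $\Theta$ gives a signal $\widetilde x$ with independent patches of law $\pi_\ell$.

By martingale convergence, $\Theta$ is an $L^2$ limit of functions of finite windows. A fixed window crosses a patch boundary at only a fraction $O(1/\ell)$ of the sites. Hence
$$N^{-1}\mathbb E\|x-\widetilde x\|^2\le\omega_\ell^2,\qquad\omega_\ell\to0,$$
uniformly in $N$.

Every network of depth $K$ and budget $L$ is $C_{K,L}$-Lipschitz. Passing to the regular model therefore changes its root risk by at most $C_{K,L}(\omega_\ell+\rho+o_B(1))$.

If the network is not smooth, convolve each group map with a Gaussian of scale $\tau$. There are at most $LN$ groups per layer, so the output changes by at most $C_{K,L}\tau\sqrt N$. The new network is smooth, with a budget independent of $N$. Apply Theorem 1, let $N\to\infty$, and then let $\tau\to0$. This gives
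$$\sqrt{R^{\rm all}_{K,L}}\ge\sqrt{E_K}-C_{K,L}\big(\omega_\ell+\rho+o_B(1)\big)-o_N(1). \tag{16}$$

### C.2 Upper bound

The same coupling does not suffice here, because the Lipschitz constant of Patch-EP depends on $\ell$. We use its symmetry.

A factor of i.i.d. is mixing, and hence ergodic under shifts by multiples of $\ell$. The empirical law of its patches therefore converges to $\pi_\ell$ in $W_2$, in mean square. The same holds for an independent signal $x'$ with i.i.d. patches of law $\pi_\ell$. An optimal matching gives a patch permutation $\Pi$, independent of $A$, such that
$$N^{-1}\mathbb E\|x-\Pi x'\|^2\to0.$$
Patch-EP is equivariant under simultaneous permutation of patches and columns of $A$. Conditionally on both signals, $A\Pi$ has the law of $A$. Its average risks on $\Pi x'$ and on $x'$ are therefore equal.

Feed Patch-EP the vector $y+\beta$, where $\beta=\rho Ag'+\rho^2w'$ and $g',w'$ are fresh standard Gaussians. This is a measurement of $x+\rho g'$ with the noise variance of the regular model.

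For fixed $\ell,\rho,K$, Lemma 5 bounds the Lipschitz constant of Patch-EP by $CB^{2K}$, with $C$ independent of $B$. By Eq. (15), replacing $\pi_\ell$ with the law of $\varphi_B(g)$ costs $o_B(1)$. Removing $\rho g'$ from the target costs at most $\rho$ in root risk.

With probability tending to one, $\|g'\|+\|w'\|\le C\sqrt N$. We can thus fix such a pair whose risk is at most $1+o_N(1)$ times the average. The result is a current-only network with a budget $L'$ independent of $N$. Theorem 1 gives
$$\sqrt{R^{\rm cur}_{K,L'}}\le\sqrt{E_K}+\rho+o_B(1)+o_N(1). \tag{17}$$

For large $B$, we have $E_K\le\mathrm{Var}(X_0)+2$. Choose $\ell$ large, then $\rho$ small, then $B$ large. Equations (16) and (17) prove the theorem. □

## D PROOFS OF THEOREM 3 AND COROLLARY 4

Write $\theta=(\ell,\rho,B)$. Limits are taken in the order $N\to\infty$, $B\to\infty$, $\rho\to0$, $\ell\to\infty$.

### D.1 From patch covariances to spectra

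Let $\mathcal E_\theta$ and $\mathcal E_\ell$ be the error covariances for the regular patch and for $\pi_\ell$. Let $e_\theta,e_\ell$ be their normalized traces. Put
$$\chi_{s,\gamma}(\lambda)=\frac{s\lambda}{1+(s-\gamma)\lambda},\qquad\Gamma_\theta(s,\gamma)=\tfrac1b\operatorname{tr}\chi_{s,\gamma}(\mathcal E_\theta(\gamma))=\tfrac1b\operatorname{tr}\,s(\Lambda(\gamma)+sI)^{-1},$$
and define $\Gamma_\ell$ from $\mathcal E_\ell$ in the same way. On $[0,1/\gamma]$, the function $\chi_{s,\gamma}$ is increasing, Lipschitz and bounded by one. It is concave when $s\ge\gamma$.

Patch error covariances are jointly continuous in $\gamma$ and in the patch law under $W_2$. To see this, let $n$ be the standard Gaussian density evaluated at $r-\sqrt\gamma P$. Then
$$\mathcal E=\mathbb EPP^\top-\int\frac{\mathbb E[Pn]\,\mathbb E[Pn]^\top}{\mathbb En}\,dr.$$
The integrand converges pointwise. It is dominated by $\mathbb E[\|P\|^2n]$, which converges pointwise and in integral. Thus $e_\theta\to e_\ell$ and $\Gamma_\theta\to\Gamma_\ell$, and both limits are continuous in $\gamma$.

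Let $\mathcal T_\ell$ be the covariance, on one patch, of the error from denoising the whole field. It is the Toeplitz matrix with symbol $S_\gamma$. Observing more can only reduce the error, so $\mathcal E_\ell\succeq\mathcal T_\ell$.

Martingale convergence at sites far from the patch boundary gives $e_\ell\to e$. Hence $\mathcal E_\ell-\mathcal T_\ell$ tends to zero in normalized trace norm. By Szegő's theorem, the eigenvalue distribution of $\mathcal T_\ell$ converges to the distribution of $S_\gamma$. Consequently
$$\Gamma_\ell\to\Gamma,\qquad e_\ell\ge e,\qquad\Gamma_\ell(s,\gamma)\ge\Gamma(s,\gamma)\quad(s\ge\gamma). \tag{18}$$
For the last inequality, each eigenvalue of $\mathcal T_\ell$ equals $\int S_\gamma|\widehat v|^2$ for a unit eigenvector $v$. Apply Jensen's inequality and use $\sum_v|\widehat v|^2=b$.

By Lemma 5(i), $\Gamma_\theta$ is nonincreasing in $\gamma$. So is its limit $\Gamma$, and therefore $(\gamma_k)$ is nondecreasing.

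The function $e=\inf_\ell e_\ell$ is upper semicontinuous and nonincreasing, hence left-continuous. Since $S_\gamma$ decreases with $\gamma$, it is left-continuous in $L^1$. Thus $\Gamma$ is left-continuous in $\gamma$.

Finally, $Y$ has exactly $M$ nonzero eigenvalues, each at least $a^{-2}\rho^{-4}$. Since $\Lambda_k\preceq\rho^{-2}I$, Eq. (8) gives
$$\frac{\delta}{1+a^2\rho^2}-o_N(1)\le\Gamma_\theta(t_{k+1},t_k)\le\delta+o_N(1). \tag{19}$$

### D.2 Proof of Theorem 3

*Lower bound.* There is nothing to prove if $\gamma_K=\infty$. Otherwise fix $\ell$. We show by induction that $\limsup t_k\le\gamma_k$ in the first three limits.

Let $s>\gamma_{k+1}$. Since $\gamma_{k+1}$ is finite, $S_{\gamma_k}$ is not identically zero. Thus $\Gamma(\cdot,\gamma_k)$ is strictly increasing, and $\Gamma(s,\gamma_k)>\delta$. By Eq. (18) and continuity, there is $\tau>0$ with $\Gamma_\ell(s,\gamma_k+\tau)>\delta$. Eventually $t_k\le\gamma_k+\tau$, so Eq. (19) forces $t_{k+1}<s$.

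It follows that $\liminf E_K\ge e_\ell(\gamma_K)\ge e(\gamma_K)$. Letting $\ell\to\infty$ in Eq. (16) gives
$$\liminf_NR^{\rm all}_{K,L}\ge e(\gamma_K)\quad\text{for every }L.$$

*Upper bound.* We show that $\liminf t_k\ge\gamma_k$ in all four limits, up to the first infinite $\gamma_k$.

Let $s<\gamma_{k+1}$. Left-continuity gives $\gamma<\gamma_k$ with $\Gamma(s,\gamma)<\delta$; when $k=0$, take $\gamma=0$. Eventually $t_k\ge\gamma$, and then
$$\Gamma_\theta(s,t_k)\le\Gamma_\theta(s,\gamma)\to\Gamma(s,\gamma)<\delta.$$
Equation (19) forces $t_{k+1}>s$.

Thus $\limsup E_k\le e(\gamma)$ for every $\gamma<\gamma_k$. Let $\gamma\uparrow\gamma_k$, using left-continuity or the bound $e(\gamma)\le1/\gamma$. If $\gamma_k$ becomes infinite before depth $K$, append identity layers. Equation (17) gives
$$\lim_L\limsup_NR^{\rm cur}_{K,L}\le e(\gamma_K).$$
Since $R^{\rm all}_{K,L}\le R^{\rm cur}_{K,L}$, the theorem follows. □

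### D.3 Proof of Corollary 4

Note that $\Gamma(\gamma,\gamma)=\gamma e(\gamma)$. Suppose that $\bar\gamma e(\bar\gamma)\ge\delta$ and $\gamma_k\le\bar\gamma$. Then $\Gamma(\bar\gamma,\gamma_k)\ge\delta$, so $\gamma_{k+1}\le\bar\gamma$. Therefore $\gamma_\infty=\lim_k\gamma_k$ is at most $\gamma_\star$.

If $\gamma_\infty=\infty$, then $\gamma_\star=\infty$ and $e(\gamma_k)\le1/\gamma_k\to0$.

Otherwise $\Gamma(\gamma_{k+1},\gamma_k)=\delta$ for every $k$. Left-continuity of $S_\gamma$ in $L^1$ gives $\gamma_\infty e(\gamma_\infty)=\delta$. Hence $\gamma_\infty=\gamma_\star$ and $e(\gamma_k)\downarrow\delta/\gamma_\star$. Both threshold statements now follow from Theorem 3. □
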